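# Exact Minimax Risk for Joint Estimation of Covariance Matrices via Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint estimation of $J$ Gaussian covariance matrices of $p$ ordered variables, with $n$ observations in each group. The autoregressive matrices are supported on a common unknown set of at most $s$ positions, at most $d$ of them in any row. For fixed $J$, bounded eigenvalues and $(s+p)\log p=o(n)$, Jiang (2012) obtained the squared Frobenius rate $(s+p)\log(p)/n$.

We remove the eigenvalue condition, let $J$ grow, allow $p\gg n$, and find the exact constant. If $d\log p+\log J=o(n)$, $s=o(p^2)$ and $s\le pd/2$, the minimax Stein risk is $(1+o(1))(Jp+s\psi)/n$. Here $\psi$ is an explicit function of $J$ and $L=\log(p^2/s)$. It changes form at $J=\alpha L$ and equals $J+\gamma L$ beyond that point, where $\alpha\approx0.859$ and $\gamma\approx2.510$.

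With bounded eigenvalues and $\log^2p=o(n)$, we also determine the Frobenius risks of the covariance and precision matrices within a factor 1.39, and exactly when $J\le\alpha L$ or $J/L\to\infty$. The main tool is a sharp risk inequality for a Gaussian mean in a union of subspaces. Our estimators come from a minimax theorem, and we give no efficient algorithm.

## List of Notations

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | Euclidean norm of a vector, or cardinality of a set |
| $\lVert A\rVert$, $\lVert A\rVert_F$ | operator norm and Frobenius norm of a matrix |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\ell(x)$ | $x-1-\log x$ |
| $C$ | an absolute constant that may change from line to line |
| $C_\epsilon$, $c_\epsilon$ | positive constants that depend on $\epsilon$ |

# Chapter 1. Introduction

Longitudinal measurements are often collected on several related groups. Each group has its own covariance matrix, but the same few direct dependences tend to appear in all of them. Joint estimation uses every group to locate these dependences. This paper determines how much accuracy can be gained in this way.

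## 1.1 Cholesky Decomposition

A positive definite matrix $\Sigma$ has a unique representation $T\Sigma T'=D$, with $T$ unit lower triangular and $D=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Write $T_{kl}=-\phi_{kl}$ for $l<k$. For $Y\sim N(0,\Sigma)$ this means
$$y_k=\sum_{l<k}\phi_{kl}y_l+\varepsilon_k,$$
where $\varepsilon_k\sim N(0,\sigma_k)$ is independent of $y_1,\dots,y_{k-1}$ (Pourahmadi 1999). We call $T$ the autoregressive matrix and regard $\phi_k=(\phi_{kl})_l$ as a vector in $\mathbb R^p$. The precision matrix is $\Omega=T'D^{-1}T$.

## 1.2 Stein Loss

Without a restriction on the eigenvalues, the minimax Frobenius risk for $\Sigma$ or $\Omega$ is infinite, as rescaling shows. A scale-free substitute is the Stein loss, which is twice a Kullback–Leibler divergence:
$$K(\hat\Omega,\Omega)=\operatorname{tr}(\hat\Omega\Sigma)-\log\det(\hat\Omega\Sigma)-p
=\sum_{k=1}^p\left\{\ell\Big(\frac{\sigma_k}{\hat\sigma_k}\Big)+\frac{(\hat\phi_k-\phi_k)'\Sigma(\hat\phi_k-\phi_k)}{\hat\sigma_k}\right\}.\tag{1.1}$$
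When the eigenvalues are bounded, it controls the Frobenius errors of both $\Sigma$ and $\Omega$.

# Chapter 2. Literature Review

## 2.1 Approaches for Ordered Variables

For one group, Huang et al. (2006) penalized the entries of $T$, and Lam and Fan (2009) derived Frobenius rates. Verzelen (2010) found the minimax Kullback–Leibler rate up to constant factors. Lee, Lee and Lin (2019) obtained minimax and nearly minimax posterior rates.

For several groups, Jiang (2012) proposed sparse group LASSO and sparse $l_\infty$ penalties. Theorems 3.1 and 3.2 of that thesis treat $J$ as fixed and assume bounded eigenvalues and $(s+p)\log p=o(n)$. They give squared Frobenius errors
$$O_p\Big(\frac{s\log p}{n}\Big)\ \text{for }T,\qquad O_p\Big(\frac{p\log p}{n}\Big)\ \text{for }D,\qquad O_p\Big(\frac{(s+p)\log p}{n}\Big)\ \text{for }\Omega\text{ and }\Sigma.\tag{2.1}$$

Wang, Segarra and Uhler (2020) studied an $l_0$ penalty with unknown order and $J=o(\log p)$. Lee and Cao (2020) studied Bayesian joint selection. Kim and Zhang (2026) gave rates for Cholesky factors that depend on covariates. These works do not identify the minimax constant.

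## 2.2 Approaches for Sparse Regression

Each row of the problem is a multi-task regression. Lounici et al. (2011) showed that a shared predictor costs on the order of $J$ plus a logarithm of the dimension. For one task, the exact constant is known for orthogonal designs (Donoho and Johnstone 1994) and isotropic Gaussian designs (Su and Candès 2016; Guo et al. 2024).

For arbitrary designs, the closest result is due to Leung and Barron (2006). Given subspaces $V_a$ with prior weights $\pi_a$, and unit noise, their mixture of least squares estimators has risk at most
$$\dim V_a+4\log(1/\pi_a)\tag{2.2}$$
when the mean lies in $V_a$. Their estimator is explicit, and their bound also covers means outside the subspaces.

## 2.3 Motivation and Significance

When $J$ is comparable to $\log p$, locating a position and estimating its $J$ coefficients have costs of the same order. A rate cannot tell how the two costs combine. Results for isotropic designs do not settle the question either, because the predictors here are earlier responses and may be almost collinear. We have three objectives.

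1. Find the best constant in (2.2) for means in the union of the subspaces.
2. Find the exact minimax Stein risk of joint estimation, with no eigenvalue condition.
3. Deduce sharper forms of (2.1) under a weaker sample size condition.

To our knowledge the first two results are new. Chapter 3 states the results, Chapter 4 discusses them, and the Appendix contains the proofs.

# Chapter 3. Model Description

## 3.1 Parameter Sets

For $j=1,\dots,J$ we observe $n$ vectors from $N(0,\Sigma^{(j)})$. All observations are independent and the order of the variables is known. Let
$$S_k=\{l<k:\phi_{kl}^{(j)}\ne0\text{ for some }j\}.$$
For $1\le d\le p$ and $1\le s\le p(p-1)/2$, let $\mathcal F$ be the set of all positive definite $(\Sigma^{(1)},\dots,\Sigma^{(J)})$ with
$$\sum_k|S_k|\le s,\qquad \max_k|S_k|\le d.$$
For a fixed $c>1$, let $\mathcal F_c$ be the subset on which all eigenvalues lie in $[1/c,c]$. With $d=\min(s,p)$ the row constraint is void, and $\mathcal F_c$ is the class of Jiang (2012).

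The numbers $p,J,s,d$ may depend on $n$. We use two conditions.

**(C1)** $d\log p+\log J=o(n)$.

**(C2)** $s=o(p^2)$ and $s\le pd/2$.

The minimax risks are
$$R_K=\inf\sup_{\mathcal F}E\sum_jK(\hat\Omega^{(j)},\Omega^{(j)}),\qquad R_T=\inf\sup_{\mathcal F_c}E\sum_j\|\hat T^{(j)}-T^{(j)}\|_F^2,$$
with infima over all estimators. We define $R_D$, $R_\Omega$ and $R_\Sigma$ in the same way as $R_T$.

## 3.2 The Cost of One Position

Let $v_*=3.9215\ldots$ be the positive root of $\log(1+v)=2v/(1+v)$, and put
$$\gamma=\frac{2(1+v_*)}{v_*}=2.5100\ldots,\qquad \alpha=\frac{\gamma}{v_*-1}=0.8591\ldots.$$
Let $L=\log(p^2/s)$, and let $\tau=\tau(J,L)$ be the positive solution of
$$\tau-J\log(1+\tau/J)=2L.$$
Define
$$\psi=\begin{cases}\tau(J,L),&J\le\alpha L,\\ J+\gamma L,&J>\alpha L.\end{cases}\tag{3.1}$$

At $J=\alpha L$ we have $\tau=v_*J=J+\gamma L$, so the two branches agree. Also $\psi\ge\max(J,2L)$, and substitution gives
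$$\psi=\frac{1+v}{v}\{2L+J\log(1+v)\}-J\quad\text{for } v=\max(v_*,\tau/J).\tag{3.2}$$

The constant $\gamma$ has the following meaning.

**Proposition 3.1.** *Let $V_a$ be finitely many subspaces of a Euclidean space, with weights $\pi_a>0$ and $\sum_a\pi_a\le1$. Let $y\sim N(\theta,I)$. There is an estimator such that*
$$E|\hat\theta-\theta|^2\le\dim V_a+\gamma\log(1/\pi_a)\quad\text{for every }a\text{ and every }\theta\in V_a.$$
*No smaller constant than $\gamma$ has this property for all such families.*

## 3.3 Computation Issue

For each finitely supported prior we construct an estimator with small Bayes risk. A minimax theorem then gives one estimator that works for all parameters. This estimator may depend on $s$ and $d$, and on $c$ for the Frobenius losses. It need not be sparse. Our results therefore describe the best attainable accuracy, and make no claim about the penalized estimators of Jiang (2012).

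## 3.4 Main Results

**Theorem 3.1.** *Under (C1) and (C2),*
$$R_K=(1+o(1))\,\frac{Jp+s\psi}{n}.$$

For $J=1$ the risk is asymptotic to $(p+2sL)/n$. Repeating the one-group procedure $J$ times thus costs $2JL$ per position, and joint estimation lowers this to $\psi$.

The second branch of (3.1) reflects a particular least favorable configuration. About $\alpha L$ groups carry signals that are just too weak to locate. In the other groups the candidate predictors are almost identical, so their coefficients must be estimated but say nothing about the location.

**Theorem 3.2.** *Under (C1) and (C2),*
$$R_T\le(1+o(1))\frac{c^2s\psi}{n},\qquad \max(R_\Omega,R_\Sigma)\le(1+o(1))\frac{2c^2(Jp+s\psi)}{n}.$$
*Put $\eta=\{d\log(ep/d)+\log(npJ)\}/n$. If also $\eta s\psi=o(Jp)$, then*
$$R_D\le(1+o(1))\frac{2c^2Jp}{n}.$$
*If (C2) is dropped, these bounds and the upper bound of Theorem 3.1 hold up to an absolute constant factor.*

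Suppose that $J$ is fixed and $(s+p)\log p=o(n)$. Then (C1) holds with $d=\min(s,p)$. The condition for $R_D$ also holds, because $d\log(ep/d)\le p$, $s\psi=o(n)$ and $s\psi=O(p^2)$. Hence the three rates in (2.1) improve to
$$\frac{s\log(ep^2/s)}{n},\qquad \frac pn,\qquad \frac{p+s\log(ep^2/s)}{n}.$$

**Theorem 3.3.** *Assume (C1), (C2) and $\log^2p=o(n)$. Put $\psi_0=\max(J,\tau)$. Then*
$$\min(R_\Omega,R_\Sigma)\ge(1-o(1))\frac{2c^2(Jp+s\psi_0)}{n},\qquad R_D\ge(1-o(1))\frac{2c^2Jp}{n}.$$
*If $s\ge p$, then also $R_T\ge(1-o(1))c^2s\psi_0/n$.*

We have $\psi=\psi_0$ when $J\le\alpha L$, which eventually includes every fixed $J$. We also have $\psi\sim\psi_0$ when $J/L\to\infty$. In both cases the constants in Theorems 3.2 and 3.3 match.

In general $\psi\le1.39\psi_0$. To see this, let $v=\tau/J\le v_*$, so that $\psi/J=1+\gamma\{v-\log(1+v)\}/2$. This function is increasing and convex, is below $1.39$ at $v=1$, and equals $v_*$ at $v=v_*$.

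# Chapter 4. Conclusion

Under (C1) and (C2), each innovation variance contributes $1/n$ to the minimax Stein risk, and each shared position contributes $\psi/n$. No bound on the eigenvalues is needed. For a fixed number of groups with bounded eigenvalues, the same analysis gives exact Frobenius constants under the conditions of Theorems 3.2 and 3.3.

Two questions are not settled here. Our Frobenius bounds on $\mathcal F_c$ differ by a factor of up to 1.39 when $J/L$ stays bounded and above $\alpha$. We also have no explicit estimator that attains the constant $\gamma$.

# Appendix A

## A.1 Three Lemmas

The first lemma is the main step. Integrating information along a path of Gaussian channels is a classical method (Stam 1959; Guo, Shamai and Verdú 2005). Here we combine it with a risk that gives different weights to bias and variance.

**Lemma A.1.** *Let $V_a$ and $\pi_a$ be as in Proposition 3.1, with dimensions $m_a$ and orthogonal projections $P_a$. Let $0\le\epsilon\le1/2$. Let $\omega=(a,\theta,\Gamma)$ be random with finitely many values. Assume that $\theta\in V_a$, and that $\Gamma$ is diagonal, has entries in $[1-\epsilon,1]$ and commutes with all the projections.*

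*Given $\omega$, let $y\sim N(\theta,\Gamma)$. Put $B=E\{m_a+\log(1/\pi_a)\}$. Then for every $v\ge v_*$,*
$$E|\theta-E(\theta\mid y)|^2\le\frac{1+v}{v}E\{2\log(1/\pi_a)+m_a\log(1+v)\}-Em_a+C\epsilon B.$$

**Proof.** *Step 1: a path of experiments.* For $0<t\le1$, let $y_t$ be $y$ plus an independent standard Brownian motion at time $1/t-1$. Put
$$x=vt,\quad \kappa=\frac{x}{1+x},\quad u=\frac2x,\quad \Lambda=\log(1+x)-\kappa,\quad \lambda=\min(1,\Lambda/\kappa).$$
We have $\lambda=1$ exactly when $x\ge v_*$, and then $\kappa>1/2$. Differentiation in $t$ gives
$$(t\kappa)'=(1+u)\kappa^2,\qquad \Lambda'=\kappa^2/t,\qquad(\kappa\lambda)'\le\kappa^2/t,\tag{A.1}$$
with one-sided derivatives at $x=v_*$.

The inequalities
$$\frac{2x}{2+x}\le\log(1+x)\le\frac{x(2+x)}{2(1+x)}$$
give $(1+u)\lambda\ge1$ and $u\lambda\le1$. Thus $0\le\lambda+u\lambda-1\le\min(\lambda,u\lambda)$, and
$$u-(1+u)(1-\lambda)^2-u^2\lambda^2=u\lambda^2-(\lambda+u\lambda-1)^2\ge0.\tag{A.2}$$

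In Steps 2–4 we fix $t$ and write $y,\theta$ for $\sqrt t\,y_t,\sqrt t\,\theta$. Given $\omega$, the noise $z=y-\theta$ has covariance $\Gamma_t=t\Gamma+(1-t)I$. A bar denotes conditional expectation given $y$. For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. Put
$$e=\theta-\bar\theta,\quad M=\|e\|^2,\quad w=P_az,\quad \zeta=\Gamma_t^{-1}z,\quad r=\zeta-z.$$
Then $z-\bar z=-e$, $\|w\|^2\le Em_a$ and $\langle\theta,w\rangle=0$.

*Step 2: rough bounds.* Let $(a^*,\theta^*)$ be a posterior draw, independent of $\omega$ given $y$. Let $\Pi_{ab}$ project onto $V_a+V_b$, and put $\Pi=\Pi_{aa^*}$. Since $E\exp(\chi^2_m/4)\le\exp(m/2)$,
$$E\sum_b\pi_b\exp\{|\Pi_{ab}z|^2/4-(m_a+m_b)/2\}\le1.$$
Keep the term $b=a^*$ and apply Jensen's inequality. As $a^*$ has the law of $a$, this gives $\|\Pi z\|^2\le4B$.

Next, $M=\langle z,\theta^*-\theta\rangle\le\|\Pi z\|\sqrt{2M}$. Also $\Pi$ commutes with $\Gamma_t$, and the entries of $\Gamma_t^{-1}-I$ lie in $[0,2\epsilon t]$. Therefore
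$$M\le8B,\qquad\|\Pi r\|\le4\epsilon t\sqrt B.\tag{A.3}$$

*Step 3: the growth of information.* Let $G=\|E(\zeta\mid a,y)-\bar\zeta\|^2$. This is the Fisher information of $y$ given $a$ minus that of $y$. By de Bruijn's identity, the derivative of entropy with respect to added Gaussian variance is half the Fisher information. The mutual information therefore satisfies $\frac{d}{dt}I(a;y_t)=G/(2t)$, and
$$\int_0^1\frac{G}{t}\,dt\le2I(a;y_1)\le2E\log(1/\pi_a).\tag{A.4}$$

Let $H=P_ay-\overline{P_ay}=e+w-\bar w$. It is a function of $(a,y)$ with $\bar H=0$, so
$$G\ge-2\kappa\langle\zeta,H\rangle-\kappa^2\|H\|^2.$$
Put $A=\langle\bar\theta,w\rangle=-\langle e,w\rangle$. Then
$$-\langle z,H\rangle=M-A,\qquad\|H\|^2=M-2A+\|w\|^2-\|\bar w\|^2.$$
By (A.3),
$$|\langle r,H\rangle|=|\langle r,(P_a-P_{a^*})y\rangle|\le\sqrt2\,\|\Pi r\|\,\|H\|\le C\epsilon tB.$$
Consequently
$$\kappa^2\{(1+u)M-uA+\|\bar w\|^2\}\le G+\kappa^2Em_a+C\epsilon tB.\tag{A.5}$$

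We need a formula for $A$. Let $R=E(P_a\Gamma_t\mid y)$, so that $0\preceq R\preceq\overline{P_a}\preceq I$. In particular $\|Rr\|^2\le\langle r,Rr\rangle\le\|\Pi r\|^2$.

The posterior probability $q_\omega(y)$ has gradient $-q_\omega(\zeta-\bar\zeta)$, with $\zeta$ evaluated at $\omega$. Gaussian integration by parts then shows that, for every vector function $\varphi$ of $\omega$,
$$\langle w,\bar\varphi\rangle=-\langle\varphi-\bar\varphi,R\zeta\rangle=\langle\varphi-\bar\varphi,R(e-r)\rangle.$$
Put $f=\varphi-\bar\varphi$. Applying the formula to $\theta$ and to $\varphi$ gives
$$A=\langle e,R(e-r)\rangle,\qquad A=\langle\bar w,\bar\theta-\bar\varphi\rangle+\langle f,R(e-r)\rangle.$$
Subtract the first identity from twice the second, and use $2\langle f,Re\rangle-\langle e,Re\rangle\le\|f\|^2$. Whenever $\|f\|\le\|e\|$, we obtain
$$A\le2\langle\bar w,\bar\theta-\bar\varphi\rangle+\|f\|^2+C\epsilon tB.$$
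Insert this in (A.5) and complete the square in $\bar w$. Since $\kappa^2u\le1/2$,
$$\kappa^2\{(1+u)M-u^2\|\bar\theta-\bar\varphi\|^2-u\|f\|^2\}\le G+\kappa^2Em_a+C\epsilon tB.\tag{A.6}$$

*Step 4: the choice of $\varphi$.* Among square integrable estimators $g(y)$, minimize
$$b+\lambda\nu,\qquad\text{where }\ \varphi=E(g\mid\omega),\quad b=\|\theta-\varphi\|^2,\quad\nu=\|g-\varphi\|^2.$$
This quadratic functional is continuous and coercive, so a minimizer exists. Its value is at most $M$, and equals $M$ if $\lambda=1$.

Put $h=g-\bar\varphi$. The first order condition is $\bar\theta-\bar\varphi=\lambda h$. Orthogonality gives
$$\nu=\|h\|^2+\|f\|^2,\qquad b+\nu=\|g-\theta\|^2=M+(1-\lambda)^2\|h\|^2.$$
Moreover $0=\langle g-\varphi,\theta-\varphi\rangle=\lambda\|h\|^2-\langle f,e-f\rangle$, which implies $\|f\|\le\|e\|$. So (A.6) applies, and its braces equal
$$(1+u)b+\nu+\{u-(1+u)(1-\lambda)^2-u^2\lambda^2\}\|h\|^2.$$
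By (A.2),
$$\kappa^2\{(1+u)b+\nu\}\le G+\kappa^2Em_a+C\epsilon tB.\tag{A.7}$$

*Step 5: integration.* Let $\Psi(t)=\kappa(b+\lambda\nu)$ at the minimizer. Take $t<t_1\le1$. Given $\omega$, the coordinate pairs of $(y_t,y_{t_1})$ are independent and Gaussian, with squared correlations at most $t/t_1$. By the Hermite expansion, conditioning a function of $y_t$ on $y_{t_1}$ multiplies its variance by at most $t/t_1$ (Gebelein 1941).

The statistic $\sqrt{t_1/t}\,E(g\mid y_{t_1})$ does not depend on $\omega$, because the added noise has known variance. At time $t_1$ it has squared bias $(t_1/t)b$ and variance at most $\nu$. Hence
$$\Psi(t_1)-\Psi(t)\le\{t_1\kappa(t_1)-t\kappa(t)\}\frac bt+\{(\kappa\lambda)(t_1)-(\kappa\lambda)(t)\}\nu.$$

On any interval $[t_0,1]$ with $t_0>0$, the functions $b$ and $\nu$ are bounded and $G$ is continuous. Sum over finer and finer partitions, using (A.1) and (A.7). Since $\Psi(t_0)\le8B\kappa(t_0)\to0$ as $t_0\to0$, we get
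$$\Psi(1)\le\int_0^1\frac Gt\,dt+\Lambda(1)Em_a+C\epsilon B.$$
At $t=1$ we have $\lambda=1$, so $\Psi(1)=vM/(1+v)$. Now (A.4) completes the proof. ∎

The next lemma is a form of the classical minimax theorem (Le Cam 1986).

**Lemma A.2.** *Let the laws $P_\omega$ be mutually absolutely continuous. Let each loss be a nonnegative, convex, lower semicontinuous function of a Euclidean action $x$, possibly infinite, and at least $c_\omega|x|^2-C_\omega$ with $c_\omega>0$. Suppose that every finitely supported prior has Bayes risk at most the prior mean of a function $\rho(\omega)$. Then some estimator has risk at most $\rho(\omega)$ for all $\omega$.*

**Proof.** Fix $\delta>0$ and a finite set of parameters. The vectors that dominate a finite risk vector form a convex set. If no estimator had all its risks below $\rho+\delta$, a separating hyperplane would give a prior violating the hypothesis, after a slight perturbation to full support.

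Now fix $\omega_0$. The estimators in $L^2(P_{\omega_0})$ with risk at most $\rho(\omega)+\delta$ at $\omega$ form a convex set, which is closed by Fatou's lemma. The set for $\omega_0$ is bounded, hence weakly compact. These sets have the finite intersection property, so they have a common point over all $\omega$ and $\delta$. ∎

The last lemma extends the spike prior of Donoho and Johnstone (1994) to several groups.

**Lemma A.3.** *Fix $0<\epsilon<1$. Let $L\to\infty$, $1\le J_0\le7L$, $\log N\ge(1-o(1))L$ and $t=(1-\epsilon)\tau(J_0,L)$. Let $U$ be uniform on $\{1,\dots,N\}$, and let $\beta$ be uniform on the sphere $|\beta|^2=t$ in $\mathbb R^{J_0}$. We observe vectors $x_l^{(j)}$ and*
$$y^{(j)}=\beta_jx_U^{(j)}+\xi^{(j)},\qquad j\le J_0,$$
*where $\xi$ is standard normal and $U,\beta,x,\xi$ are independent. Assume that $\max_j\big||x_U^{(j)}|^2-1\big|\to0$ in probability.*

*Then the Bayes risk, in squared Frobenius norm, for the $N\times J_0$ matrix with row $U$ equal to $\beta$ and all other rows zero is $(1-o(1))t$.*

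**Proof.** The function $v-\log(1+v)$ is convex and vanishes at zero. This gives $2L\le\tau(J_0,L)\le7L$ and
$$t-J_0\log(1+t/J_0)\le2(1-\epsilon)L.$$

Let $F_l$ be the likelihood ratio of $U=l$ against pure noise, and let $\bar F$ be the average of the $F_l$. The posterior probability of $l$ is $q_l=F_l/(N\bar F)$. The posterior mean of the matrix has squared norm at most $t\sum_lq_l^2$, and $E\sum_lq_l^2=Eq_U$. So it suffices to show that $q_U\to0$ in probability.

Put $\delta=\epsilon/100$, $\nu_j=|x_U^{(j)}|^2$ and $\zeta_j=x_U^{(j)\prime}y^{(j)}$. Given $U,\beta,x$, the $\zeta_j$ are independent $N(\nu_j\beta_j,\nu_j)$. By Chebyshev's inequality, with probability tending to one,
$$\max_j|\nu_j-1|\le\delta,\qquad|\zeta|^2\le(1+4\delta)(J_0+t).$$
On this event $F_U\le e^{-(1-\delta)t/2}Q(\sqrt t)$, where $Q(\rho)$ is the average of $e^{\rho w'\zeta}$ over unit vectors $w$. The function $Q$ is nondecreasing for $\rho\ge0$.

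For $g\sim N(0,(t/J_0)I)$, the event $t\le|g|^2\le(1+\delta)t$ has probability at least $c_\epsilon$, uniformly in $J_0$. Hence
$$c_\epsilon e^{-(1+\delta)t/2}Q(\sqrt t)\le E_g\,e^{g'\zeta-|g|^2/2}=(1+t/J_0)^{-J_0/2}\exp\Big\{\frac{t|\zeta|^2}{2(J_0+t)}\Big\}.$$
For large $L$ it follows that
$$\log F_U\le(1-\epsilon)L+3\delta t+C_\epsilon\le(1-\epsilon/2)L.$$

Finally, $\bar F$ is the density of the data with respect to pure noise, so $P(\bar F\le e^{-\epsilon L/4})\le e^{-\epsilon L/4}$. Thus $q_U\le e^{(1-\epsilon/4)L}/N\to0$ with probability tending to one. ∎

## A.2 Proof of Theorems

**Proof of Proposition 3.1.** Apply Lemma A.1 with $\epsilon=0$ and $v=v_*$, and then Lemma A.2.

For optimality, take $N=\lceil e^L\rceil$ orthogonal subspaces of dimension $J_0=\lfloor\alpha L\rfloor$, with equal weights. Lemma A.3 with orthonormal $x_l^{(j)}$ shows that the minimax risk is at least $(1-o(1))\tau(J_0,L)=J_0+(\gamma-o(1))L$. ∎

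**Proof of Theorem 3.1, upper bound.** Assume only (C1). Fix $0<\epsilon<1/10$ and a finitely supported prior on $\mathcal F$. All bounds below hold for large $n$, uniformly over the prior.

*Step 1: sample splitting.* Split each group into an auxiliary sample of size $n_2=\lceil\epsilon n\rceil$ and a main sample of size $n_1=n-n_2$. Let $W\ge1$ be the smallest number such that
$$W^{-1}z'\Sigma^{(j)}z\le|X^{(j)}z|^2/n_i\le Wz'\Sigma^{(j)}z\tag{A.8}$$
for all $j$, both data matrices, and all $z$ with at most $3d$ nonzero entries.

An $n_i\times m$ standard Gaussian matrix with $m\le n_i$ has all singular values in $\sqrt{n_i}\pm(\sqrt m+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). By (C1) there are $e^{o(n)}$ choices of a group and a support. Thus
$$P(W>1+\epsilon)\le e^{-c_\epsilon n},\qquad EW^6\le e^{o(n)}.\tag{A.9}$$
For the moment bound, use the traces of each standardized Gram matrix and of its inverse. Their diagonal entries have the laws $\chi^2_{n_i}/n_i$ and $n_i/\chi^2_{n_i-m+1}$.

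*Step 2: one row.* Fix $k$ and suppress it from the notation. Let $\mathcal D$ consist of the auxiliary sample and the first $k-1$ columns of the main sample. Let $\mathcal G$ be the event that (A.8), with $1+\epsilon$ in place of $W$, holds for these data. It depends only on $\mathcal D$ and the parameter.

Let $\tilde\sigma^{(j)}$ be $(1+\epsilon)/n_2$ times the smallest auxiliary residual sum of squares of variable $k$ on at most $d$ predecessors. On $\mathcal G$,
$$\sigma^{(j)}\le\tilde\sigma^{(j)}\le(1+\epsilon)^2\sigma^{(j)}.$$

From now on $X^{(j)}$ is the main sample. Condition on $\mathcal D$ and $\mathcal G$. The stacked vector $y=(X_k^{(j)}/\sqrt{\tilde\sigma^{(j)}})_j$ follows the model of Lemma A.1, with $2\epsilon$ in place of $\epsilon$. The subspace $V_A$, for $A\subset\{1,\dots,k-1\}$, is the direct sum over groups of the spans of the columns in $A$. Take $\pi_A=e^{-L|A|}(1+e^{-L})^{-(k-1)}$, so that
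$$\dim V_A\le J|A|,\qquad\log(1/\pi_A)\le L|A|+s/p.$$

Let $\phi^*$ be a draw from the law of $\phi=(\phi^{(j)})_j$ given $\mathcal D$, $y$ and $\mathcal G$. This law is determined by the data and the prior. Put $\phi^*=0$ if $P(\mathcal G\mid\mathcal D)=0$. Write $E^*$ for the average over the draw, and set
$$|z|_X^2=\sum_j|X^{(j)}z^{(j)}|^2/\tilde\sigma^{(j)},\qquad M_k=E\big[|E^*\phi^*-\phi|_X^2\,1_{\mathcal G}\big].$$
Lemma A.1 and (3.2) give
$$\sum_kM_k\le(1+C\epsilon)s\psi+Cs.\tag{A.10}$$
We also have $E[|\phi^*-\phi|_X^21_{\mathcal G}]=2M_k$.

*Step 3: the coefficients.* In group $j$, let $\mathrm{RSS}$ denote the residual sum of squares on the main sample. Let $\mathrm{RSS}_{\min}$ be its minimum over vectors using at most $d$ predecessors. Put $\check\phi^{(j)}=\phi^{*(j)}$ if $\mathrm{RSS}(\phi^{*(j)})\le2n_1\tilde\sigma^{(j)}$, and otherwise let $\check\phi^{(j)}$ attain $\mathrm{RSS}_{\min}$. Our estimator is $\hat\phi=E^*\check\phi$.

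Given $\mathcal G$, the triples $(\mathcal D,y,\phi^*)$ and $(\mathcal D,y,\phi)$ have the same law. For the true $\phi^{(j)}$, a replacement requires the noise vector to satisfy $|\varepsilon|^2>2n_1\sigma^{(j)}$, and it moves the fitted vector by at most $2|\varepsilon|$. Hence
$$E[|\check\phi-\phi^*|_X^21_{\mathcal G}]\le Je^{-c_\epsilon n}.$$

The vector $\hat\phi$ need not be sparse, so (A.8) does not apply to it directly. Write a quadratic form in $\hat\phi-\phi$ as the average of the bilinear form in $\check\phi_1-\phi$ and $\check\phi_2-\phi$, for two independent draws. In each group these involve at most $3d$ coordinates. Polarization of (A.8) gives, on $\mathcal G$,
$$n_1\sum_j\frac{(\hat\phi^{(j)}-\phi^{(j)})'\Sigma^{(j)}(\hat\phi^{(j)}-\phi^{(j)})}{\sigma^{(j)}}\le|\hat\phi-\phi|_X^2+C\epsilon E^*|\check\phi-\phi|_X^2.$$

Let $\mathcal L$ be the sum of the left sides over $k$, divided by $n_1$. By (A.10),
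$$E[\mathcal L\,1\{W\le1+\epsilon\}]\le\frac{(1+C\epsilon)s\psi+Cs}{n}.\tag{A.11}$$

*Step 4: the variances.* Put $\eta_1=11\eta$, which tends to zero. For each $(k,j)$ define
$$\hat\sigma=\min\{E^*\mathrm{RSS}(\check\phi),\,(1+2\eta_1)\mathrm{RSS}_{\min}\}/n_1.$$
Let $\mathcal E$ be the event that $W\le1+\epsilon$ and that, for all $k,j$ and all sets $A$ of at most $d$ predecessors, the projection of $\varepsilon$ on the columns $A\cup S_k$ has squared norm at most $n_1\eta_1\sigma$.

We use $P(\chi_m^2>2m+3x)\le e^{-x}$ (Laurent and Massart 2000), with $x=d\log(ep/d)+3\log(npJ)$. A union bound gives
$$P(\mathcal E^c)\le e^{-c_\epsilon n}+pJ(npJ)^{-3}.$$

Put $\bar\sigma=|\varepsilon|^2/n_1$ and $\Delta=E^*|X(\check\phi-\phi)|^2/n_1$. On $\mathcal E$,
$$\bar\sigma-\eta_1\sigma\le\mathrm{RSS}_{\min}/n_1\le\bar\sigma\le(1+2\eta_1)\mathrm{RSS}_{\min}/n_1.$$
Expanding $\mathrm{RSS}(\check\phi)$ then gives
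$$|\hat\sigma-\bar\sigma|\le\min\{3\eta_1\sigma,\ \Delta+2\sqrt{\eta_1\sigma\Delta}\}\le3\sqrt{\eta_1\sigma\Delta}.$$
Since $E(\bar\sigma/\sigma-1)^2=2/n_1$, Minkowski's inequality and (A.10) yield
$$\Big\{E\sum_{k,j}(\hat\sigma/\sigma-1)^21_{\mathcal E}\Big\}^{1/2}\le\sqrt{2Jp/n_1}+C\sqrt{\eta s\psi/n}.\tag{A.12}$$

*Step 5: the total risk.* Every $\check\phi^{(j)}$ has $\mathrm{RSS}\le3n_1W\sigma$, and $\sigma/W\le\hat\sigma\le2W\sigma$. By (A.8) and convexity, the Stein loss, $\mathcal L$ and $\sum(\hat\sigma/\sigma-1)^2$ are always at most $CJpW^3$. By (A.9), their expectations on $\mathcal E^c$ are at most
$$CJp\big[P(\mathcal E^c)+\{EW^6\,P(W>2)\}^{1/2}\big]=o(1/n).$$

On $\mathcal E$ we have $|\hat\sigma/\sigma-1|\le2\epsilon$, so $\ell(\sigma/\hat\sigma)\le(1+C\epsilon)(\hat\sigma/\sigma-1)^2/2$. By (1.1), (A.11) and (A.12), the Bayes risk is at most
$$\frac{(1+C\epsilon)(Jp+s\psi)+Cs}{n}.\tag{A.13}$$

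The Stein loss is convex, with quadratic growth, in the triangular matrices $\hat D^{-1/2}\hat T$. So Lemma A.2 bounds $R_K$ by (A.13). Under (C2) we have $\psi\to\infty$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 3.1, lower bound.** We describe a prior that also serves for Theorem 3.3. It has parameters $a,b>0$ and $0\le J_0\le\min(J,7L)$. Fix a small $\epsilon$. By passing to subsequences, we may treat the cases below separately.

*Step 1: the prior.* The first $q=\lfloor\epsilon^2p\rfloor$ variables are independent $N(0,a)$ predictors. The other $r=p-q$ variables are responses. Put
$$s'=\lfloor(1-\epsilon)s\rfloor,\qquad m=\lceil s'/r\rceil\le d,\qquad N=\lfloor q/m\rfloor.$$
Fix $m$ disjoint blocks of $N$ predictors. Fix $s'$ distinct pairs of a response and a block, and call them slots. The following choices are all independent.

- Each slot selects a uniform predictor from its block, common to all groups. Its coefficient in group $j$ is $\sqrt{b/(an)}\,\beta_j$.
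- The vector $(\beta_1,\dots,\beta_{J_0})$ is distributed as in Lemma A.3.
- Each other $\beta_j$ has a fixed smooth symmetric density with compact support and Fisher information at most $\epsilon$.
- Each response variance $\sigma_k^{(j)}$ has a fixed smooth density supported in $[b,(1+\epsilon)b]$, with finite Fisher information.

If $s<p/\log^2p$, then $s\psi=o(Jp)$ and we use no slots. Otherwise $N\ge c_\epsilon\min(p,p^2/s)$, so $\log N\ge(1-o(1))L$.

*Step 2: the component risks.* The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for a smooth function $g(\vartheta)$ from below by $(Eg')^2/(EI+I_0)$. Here $I$ and $I_0$ are the Fisher informations of the data and of the prior.

Revealing other parameters can only lower a Bayes risk. Once the response variances are revealed, lowering them to $b$ can only help to estimate the coefficients, since noise can be added back. For large $n$ this gives three bounds.

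(i) Given all other parameters, the risk for $\sigma_k^{(j)}$ is at least $(2-C\epsilon)b^2/n$. The risk for its reciprocal is at least $(2-C\epsilon)/(b^2n)$.

(ii) Given all other parameters, the risk for each $\beta_j$ with $j>J_0$ is at least $1/(1+\epsilon)$.

(iii) Suppose that the groups $j>J_0$ are absent or carry no information on the selected predictors. By Lemma A.3, the first $J_0$ groups contribute at least $(1-2\epsilon)\tau(J_0,L)$ per slot on the scale of $\beta$, even given the variances and the other slots.

*Step 3: collinear groups.* Take $a=b=1$. If $J\le\alpha L$, take $J_0=J$. If $J>\alpha L$ and $s<\epsilon p$, then $s\psi\le4\epsilon Jp$ and we again use no slots.

In the remaining case take $J_0=\lfloor\alpha L\rfloor$, and modify the groups $j>J_0$. In each block keep the first predictor $X_*$, and replace every other one by $X_*+\delta e_l$, with independent standard normal $e_l$. This uses at most $q\le\epsilon s$ further positions, one per row. The prior is therefore still supported on $\mathcal F$.

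In a modified group, $z'\Sigma z$ is at least the sum of the squared block sums of $z$, for any $z$ supported on the predictors. The block sum of the coefficients of a slot is $\beta_j/\sqrt n$.

Record the predictors as $(X_*,e_l)$ and let $\delta\to0$ with $n$ fixed. The joint law of the random choices and the data converges in total variation. In the limit, the responses in the modified groups depend only on the $X_*$, so (ii) and (iii) apply. The quantities to be estimated are bounded, so their Bayes risks converge.

*Step 4: the Stein loss.* The Bayes rule is $\hat\Sigma=E(\Sigma\mid\text{data})$. The response rows are independent under the posterior. Hence $\hat\phi_k$ is the posterior mean of $\phi_k$, and
$$\hat\sigma_k=E\{\sigma_k+(\phi_k-\hat\phi_k)'\Sigma(\phi_k-\hat\phi_k)\mid\text{data}\}\le1+2\epsilon.$$
The last inequality holds because $\phi_k'\Sigma\phi_k\le C_\epsilon d\log(p)/n\to0$.

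Taylor's formula gives
$$\ell(x/y)\ge\frac{(x-y)^2}{2\max(x,y)^2}.\tag{A.14}$$
Combining (1.1), (A.14) and (i)–(iii), we obtain
$$nR_K\ge(1-C\epsilon)\big[Jr+s'\{\tau(J_0,L)+J-J_0\}\big].$$
The expression in braces is $(1+o(1))\psi$. In the cases without slots, the term $Jr$ alone is at least $(1-C\epsilon)(Jp+s\psi)$. Let $\epsilon\to0$. ∎

**Proof of Theorem 3.2.** On $\mathcal F_c$ we have $\sigma_k\le c$ and $\Sigma\succeq I/c$. Thus
$$\sum_j\|\hat T^{(j)}-T^{(j)}\|_F^2\le c^2\mathcal L,\qquad(\hat\sigma-\sigma)^2\le c^2(\hat\sigma/\sigma-1)^2.$$
The bounds for $R_T$ and $R_D$ follow from (A.11), (A.12), the estimate on $\mathcal E^c$ and Lemma A.2.

For the other two, take an estimator with Stein risk at most (A.13). Let $\hat\Omega$ and $\Omega$ have eigenpairs $(x_i,u_i)$ and $(y_l,w_l)$. The weights $(u_i'w_l)^2$ are doubly stochastic, so
$$K(\hat\Omega,\Omega)=\sum_{i,l}(u_i'w_l)^2\,\ell(x_i/y_l).$$
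Moving each $x_i$ to the nearest point of $[1/c,c]$ does not increase any term. After this change, (A.14) shows that both $(x_i-y_l)^2$ and $(x_i^{-1}-y_l^{-1})^2$ are at most $2c^2\ell(x_i/y_l)$. Summing with the same weights gives
$$\max\{\|\hat\Omega-\Omega\|_F^2,\ \|\hat\Omega^{-1}-\Sigma\|_F^2\}\le2c^2K(\hat\Omega,\Omega).$$

Inequalities (A.11)–(A.13) use only (C1), and $\psi\ge1$. This gives the last assertion. ∎

**Proof of Theorem 3.3.** Use the prior above with independent predictors. Take $J_0=J$ if $\tau>J$, in which case $J<7L$, and take $J_0=0$ otherwise. By (ii) and (iii), each slot contributes at least $(1-2\epsilon)\psi_0$ on the scale of $\beta$.

Choose $a$ and $b$ from $c_-=(1+\epsilon)^2/c$ and $c_+=c/(1+\epsilon)^2$, with $\epsilon$ small enough that $c_-<c_+$. Let $\Phi^{(j)}$ be the $r\times q$ coefficient matrix. On the event
$$\mathcal H=\{\max_j\|\Phi^{(j)}\|\le\epsilon/4\},$$
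the parameter belongs to $\mathcal F_c$.

We show that $P(\mathcal H)\to1$. Theorem 3.1 of Bandeira and van Handel (2016), with Jensen's inequality to pass from Gaussians to signs, has the following consequence. Suppose that a matrix with at most $h$ rows has fixed absolute values bounded by $\rho$, independent symmetric signs, and at most $k$ nonzero entries in each row and column. Then its expected operator norm is at most $C\rho(\sqrt k+\sqrt{\log h})$.

Apply this to the block diagonal matrix of the $\Phi^{(j)}$, given the positions and absolute values. Row counts are at most $d$. Column counts are binomial with means $O(d)$, so their expected maximum is $O(d+\log p)$. We have $\rho^2=O(\log(p)/n)$ if $J_0=J<7L$, and $\rho^2=O(1/n)$ if $J_0=0$. Therefore
$$E\max_j\|\Phi^{(j)}\|=O\Big(\sqrt{\{(d+\log p)\log p+\log J\}/n}\Big)\to0.$$

Condition the prior on $\mathcal H$. Bound (i) is unchanged, since it holds given $\Phi$. The array of all the $\beta$'s has squared norm at most $C_\epsilon s\psi_0$, and its estimators may be projected on that ball. Conditioning therefore lowers its Bayes risk by at most $4C_\epsilon s\psi_0P(\mathcal H^c)=o(s\psi_0)$.

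Let $D_2$ be the diagonal matrix of response variances. We use three choices of $(a,b)$.

- For $T$ and $D$, take $a=c_-$ and $b=c_+$. The matrices contain the blocks $-\Phi$ and $D_2$.
- For $\Omega$, take $a=b=c_-$. Its off-diagonal blocks are $-D_2^{-1}\Phi$ and its transpose, and its response block is $D_2^{-1}$.
- For $\Sigma$, take $a=b=c_+$. Its off-diagonal blocks are $a\Phi$ and its transpose, and its response block is $a\Phi\Phi'+D_2$.

Bound the risk of each off-diagonal block given $D_2$, and the risk of each diagonal entry given $\Phi$. Adding the contributions and letting $\epsilon\to0$ proves all four bounds. ∎
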